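# Choosing the Size of a Probabilistic Grammar: BIC and the Minimal Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

The size of a probabilistic context-free grammar is commonly chosen by trading likelihood against complexity. We determine how large the penalty must be to recover the true number of nonterminals from $n$ unparsed sentences, with no prior bound on that number and no identifiability or positivity assumption. The main tool is a finite-sample bound showing that overfitting is controlled by the length of the longest sentence.

There are two regimes. If sentences have *finite mean length*, the Bayesian information criterion (BIC) is strongly consistent, and the minimal penalty grows like $\log\log n$. Over *all* grammars that terminate almost surely, the minimal deterministic penalty for $k$ nonterminals is $2^{(1+o(1))k}\log n$, although the model has only $O(k^3)$ parameters. In particular, BIC is then inconsistent, and it can overestimate the size exponentially. A single data-dependent penalty is consistent in both regimes.

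## 1 Introduction

Probabilistic context-free grammars (PCFGs) are a basic model of latent hierarchical structure. When one is fitted to raw text, its size has to be inferred along with its rule probabilities. Since Horning (1969), the standard approach has been to reward fit and charge for size, through a prior, a description length or an information criterion (Stolcke and Omohundro, 1994; Grünwald, 1996; Liang et al., 2007). Does such a procedure eventually find the smallest grammar that generates the data, and how much must it charge?

Csiszár and Shields (2000) and Gassiat and van Handel (2013) formulate this as two problems for a nested family of models. The first is whether BIC (Schwarz, 1978) is strongly consistent without a prior bound on the order. The second is to find the smallest consistent penalty. To our knowledge, neither has been answered for PCFGs, even with a prior bound. Classical expansions do not apply, because an oversized grammar is unidentifiable, its true parameters may lie on the boundary, and nearby grammars may have different supports.

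We answer both questions. Write $p_k$ for the number of free parameters of a grammar with $k$ nonterminals, and $\ell_n$ for the length of the longest of $n$ sentences. We show that such grammars improve on the true log-likelihood by at most $O(p_k\log(2\ell_n)+\log\log n)$. With finite mean length, $\ell_n=O(\log n)$, so this gain is far below the BIC penalty. In general $\ell_n$ can be as large as $n^{2^k}$, and a few extra nonterminals can exploit it.

**Our contributions.**

1. **A uniform likelihood ratio bound.** Theorem 1 holds simultaneously for all sample sizes and all grammars, with explicit constants and no assumption on the sentence distribution.

2. **Consistency of BIC and the minimal penalty.**
   - With *finite mean length*, BIC is strongly consistent, and $\log\log n$ is the smallest possible growth rate of a consistent penalty (Theorem 2).
   - With *unrestricted mean length*, the penalty $4\cdot2^kp_k\log n$ is strongly consistent (Theorem 3), and a penalty of $2^{k-O(\log^3k)}\log n$ is necessary (Theorem 4). BIC fails on an explicit grammar with two letters and 70 nonterminals.

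### 1.1 Related Work

**Statistical theory of grammar induction.** Horning (1969), Angluin (1988) and Barron and Cover (1991) identify a distribution that belongs to a countable list. This covers rational rule probabilities, but not the order of a real-parameter family. Cohen and Smith (2012) give sample complexity bounds for a fixed grammar under decay assumptions. Hsu et al. (2012) study identifiability, and Clark and Fijalkow (2020) give consistent estimators for a class of anchored grammars. We allow arbitrary ambiguity and arbitrary real probabilities.

**Order estimation.** For Markov chains, Csiszár and Shields (2000) prove that BIC is consistent, and van Handel (2011) studies penalties of order $\log\log n$. The closest work is Gassiat and van Handel (2013). They obtain the $\log\log n$ rate for i.i.d. models that satisfy a local bracketing entropy bound, and apply it to location mixtures. Theorem 4 shows that this conclusion is false for grammars in general. Fuh and Pang (2027) analyze BIC for general hidden Markov models, and Mendes (2026) treats order selection under non-identifiability and dependence.

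Coding arguments (Kieffer, 1993; Gassiat and Boucheron, 2003) need no regularity. Applied to grammars, they bound the overfit by $O(p_k)$ times the logarithm of the *total* corpus length, which is too large to establish consistency of BIC. Theorem 1 replaces the total length by the length of one sentence.

**Techniques.** Truncating a likelihood ratio by the number of samples in each term is the samplewise low-degree projection of Brennan et al. (2021). We combine it with Fekete points, also known as barycentric spanners (Awerbuch and Kleinberg, 2008), and with peeling in Hellinger distance (van de Geer, 2000). The dyadic exponents of context-free generating functions are known (Banderier and Drmota, 2015), and the length estimates in Lemma 2 are of a classical kind. We prove the versions we need.

## 2 Preliminaries

Fix an alphabet $\Sigma$ of $r\ge2$ letters, two of which are $a$ and $b$. We use Chomsky normal form. A grammar has $k$ nonterminals, the first of which is the start symbol. It assigns to each nonterminal $A$ a probability distribution $\theta(A\to\cdot)$ on the rules $A\to BC$ and $A\to\sigma$, where $B,C$ are nonterminals and $\sigma\in\Sigma$. The parameter space $\Theta_k$ is a product of closed simplices, of dimension
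$$p_k=k(k^2+r-1).$$

The probability of a derivation tree is the product of its rule probabilities. For a nonempty string $w$, let $P_\theta(w)$ be the total probability of the trees that derive $w$ from the start symbol. Each such tree uses $2|w|-1$ rules, so $P_\theta(w)$ is a polynomial in $\theta$ of degree less than $2|w|$. Derivations may fail to terminate, so in general $\sum_wP_\theta(w)\le1$.

A *PCFG distribution* is a probability distribution $P$ that equals $P_\theta$ for some $k$ and $\theta\in\Theta_k$. The least such $k$ is its *order* $k^\star$. Given i.i.d. sentences $w_1,w_2,\dots$ from $P$, put
$$\Lambda_n(\theta)=\prod_{i\le n}\frac{P_\theta(w_i)}{P(w_i)},\qquad L_n(k)=\max_{\theta\in\Theta_k}\log\Lambda_n(\theta),\qquad \ell_n=\max_{i\le n}|w_i|.$$
Note that $L_n(k^\star)\ge0$. We measure distance from the truth by
$$H(\theta)=1-\sum_w\sqrt{P(w)P_\theta(w)}\ \ge\ \frac12\sum_w\Big(\sqrt{P(w)}-\sqrt{P_\theta(w)}\Big)^2 .$$
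By Cauchy–Schwarz the first series converges uniformly in $\theta$, so $H$ is continuous. It vanishes exactly when $P_\theta=P$.

Logarithms are natural unless marked otherwise. "Eventually" means almost surely for all sufficiently large $n$.

## 3 Observations on Overfitting by Grammars

Two elementary calculations explain why counting parameters can mislead.

### 3.1 Small grammars with very long sentences

For $1\le i\le h$, give the nonterminal $X_i$ the rules
$$X_i\to X_tX_t\ \text{ with probability }2^{t-i-1}\quad(1\le t\le i),\qquad X_i\to a\ \text{ with probability }2^{-i}. \tag{1}$$
Let $f_i$ be the generating function of the length derived from $X_i$, and set $f_0(z)=z$. Then $f_i=\frac12f_i^2+\frac12f_{i-1}$, that is, $(1-f_i)^2=1-f_{i-1}$. Hence $f_h(z)=1-(1-z)^\beta$ with $\beta=2^{-h}$.

The derivation therefore terminates almost surely, and its length has the Sibuya (1979) distribution $\mu_\beta(x)=\frac\beta x\prod_{t=1}^{x-1}(1-\beta/t)$ on $x\ge1$. Since $1-\beta/t\ge t/(t+1)$, we have
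$$\frac{\beta}{x^2}\le\mu_\beta(x)\le\frac1x,\qquad\text{and moreover}\qquad \sum_{y>x}\mu_\beta(y)=\prod_{t=1}^{x}\Big(1-\frac\beta t\Big)\asymp x^{-\beta}. \tag{2}$$
The longest of $n$ such sentences has length about $n^{2^h}$.

### 3.2 One nonterminal fits one ratio

Suppose the data contain $a^xba^y$, with $x,y$ drawn independently from $\mu_\beta$. Let $E_a$ have the single rule $E_a\to a$, and put $s=x+y$. Introduce a nonterminal $Z$ with rules
$$Z\to E_aZ,\qquad Z\to ZE_a,\qquad Z\to b, \tag{3}$$
of probabilities $x/(s+1)$, $y/(s+1)$ and $1/(s+1)$. By Stirling's formula, $Z$ derives $a^xba^y$ with probability
$$\binom sx\frac{x^xy^y}{(s+1)^{s+1}}\ \ge\ \frac{c}{\sqrt{sxy}}\ \ge\ c'\sqrt{\min(x,y)}\;\mu_\beta(x)\mu_\beta(y), \tag{4}$$
where $c,c'>0$ are absolute. One nonterminal thus gains about $\frac12\log\min(x,y)$ in log-likelihood. This can be exponentially large in the grammar size, in units of $\log n$.

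## 4 Main Results

Section 4.1 defines the estimator and states the bound that underlies all our consistency results. Sections 4.2 and 4.3 treat the two regimes. Proofs are in Appendix A.

### 4.1 Problem formulation

For a penalty $\operatorname{pen}(n,k)\ge0$ that tends to infinity with $k$, let $\hat k_n$ be the smallest maximizer, over all $k\ge1$, of
$$\max_{\theta\in\Theta_k}\sum_{i\le n}\log P_\theta(w_i)-\operatorname{pen}(n,k).$$
Equivalently, $\hat k_n$ maximizes the *score* $L_n(k)-\operatorname{pen}(n,k)$. The penalty is *strongly consistent* for $P$ if $\hat k_n=k^\star$ eventually. BIC is the choice $\operatorname{pen}(n,k)=\frac12p_k\log n$.

**Theorem 1.** *Let $P$ be any distribution on nonempty strings, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $n\ge1$, $k\ge1$ and $\theta\in\Theta_k$,*
$$\log\Lambda_n(\theta)+\frac n2H(\theta)\ \le\ 3p_k\log(10^4\ell_n)+4\log\log_2(2n)+2\log\frac1\delta .$$

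The bound has two uses.

- **Overfitting.** Dropping the term $H(\theta)$ bounds $L_n(k)$. The sample size enters only through $\ell_n$ and an iterated logarithm.
- **Estimation.** For $k\ge k^\star$, any maximum likelihood estimate $\hat\theta$ has $\Lambda_n(\hat\theta)\ge1$. Hence $H(\hat\theta)$ is at most $2/n$ times the right-hand side.

### 4.2 Finite mean scenario

**Theorem 2.**

*(a) Let $P$ be a PCFG distribution with $\mathbb E|w|<\infty$. The following penalties are strongly consistent for $P$:*

- *$p_k\omega_n$, for any $\omega_n$ with $\omega_n/\log\log n\to\infty$ and $\omega_n/n\to0$ almost surely, and in particular BIC;*
- *$4kp_k\log\log n$.*

*(b) There is a PCFG distribution of order 1 with $\mathbb E|w|<\infty$ for which, almost surely,*
$$\limsup_{n\to\infty}\frac{L_n(5)-L_n(1)}{\log\log n}\ge1.$$
*Hence no penalty that is $o(\log\log n)$ for each $k$ is strongly consistent for all PCFG distributions of finite mean length.*

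Part (a) allows zero rule probabilities, ambiguous grammars, and distributions with several minimal grammars.

### 4.3 Unrestricted mean scenario

We now include critical grammars, which terminate almost surely but have infinite mean length. They lie on the boundary between terminating and non-terminating grammars.

**Theorem 3.** *Each of the penalties*
$$4\cdot2^kp_k\log n\qquad\text{and}\qquad 3kp_k\log\big(10^4\,\ell_n\log_2(2n)\big)$$
*is strongly consistent for every PCFG distribution.*

The exponential factor in the first penalty is unavoidable.

**Theorem 4.** *There are constants $C,c>0$, depending only on $r$, such that the following hold for all sufficiently large $k$.*

*(a) Some PCFG distribution on strings over $\{a,b\}$, of order $k^\star<k$, satisfies*
$$L_n(k)-L_n(k^\star)\ge2^{\,k-C\log^3k}\log n\quad\text{eventually.}$$
*Hence any penalty with $\limsup_n\operatorname{pen}(n,k)/\log n<2^{k-C\log^3k}$ gives $\hat k_n\ne k^\star$ eventually.*

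*(b) For some PCFG distribution of order at most $k$, BIC gives $\hat k_n\ge c\,2^{k/6}$ eventually.*

Together, the two theorems have three consequences.

- **The minimal penalty.** Among penalties $f(k)\log n$, the least growth compatible with consistency for every grammar is $f(k)=2^{(1+o(1))k}$. No polynomial in the number of parameters suffices.
- **A prior bound does not help.** Theorem 4(a) compares two fixed orders, so the failure persists if the search is restricted to orders at most $k$.
- **Adaptation is possible.** The second penalty in Theorem 3 is computed from the data. For fixed $k$ it is $O(\log\log n)$ under finite mean length and $O(\log n)$ in general, matching the optimal growth in $n$ in both regimes.

## 5 Conclusion

The amount by which a grammar can overfit is controlled by the longest sentence it is shown. With finite mean length, BIC recovers the number of nonterminals, and much smaller penalties do too. Without that condition, a deterministic penalty must be exponential in the number of nonterminals, and the base of the exponential is exactly two.

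**Discussion on remaining gaps.** A variant of BIC counts letters in place of sentences. Theorem 2 covers it under finite mean length, but we do not decide its consistency for critical grammars. In the finite mean regime we determine the minimal growth in $n$, but not in $k$. In the general regime our bounds differ by a factor $2^{O(\log^3k)}$. All results concern global likelihood maxima and make no claim about computing them.

## A Proofs for Section 4

Section A.1 proves Theorem 1, and Section A.2 bounds sentence lengths. Sections A.3 and A.4 prove the remaining theorems. From Section A.2 on, unspecified constants $c,C>0$ may depend on the grammar and on other fixed quantities, but not on $n$.

We use Ville's inequality: a nonnegative supermartingale with deterministic initial value $W_0$ satisfies $\mathbb P(\sup_tW_t\ge x)\le W_0/x$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $S\subset\mathbb R^p$ be compact and nonempty, and let $D\ge0$ be an integer. There is a finite set $F\subset S$ such that every polynomial $f$ of degree at most $D$ satisfies*
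$$\max_S|f|\le\sum_{\xi\in F}|f(\xi)|.$$
*Moreover, $|F|\le e^{\lambda D}(2/\lambda)^p$ for every $\lambda\in(0,1]$.*

*Proof.* Let $f_1,\dots,f_R$ be a basis for the restrictions of these polynomials to $S$. Choose $\xi_1,\dots,\xi_R\in S$ to maximize $|\det(f_i(\xi_j))|$. The maximum is positive by linear independence. By Cramer's rule and maximality, each $\theta\in S$ has coefficients $c_j\in[-1,1]$ such that $f(\theta)=\sum_jc_jf(\xi_j)$ for all $f$. Finally, $R$ is at most the number of monomials of degree at most $D$, which is at most
$$e^{\lambda D}\sum_{\gamma\in\mathbb Z_{\ge0}^p}e^{-\lambda|\gamma|}=e^{\lambda D}(1-e^{-\lambda})^{-p}\le e^{\lambda D}(2/\lambda)^p.\qquad\blacksquare$$

*Proof of Theorem 1.*

**Step 1: two supermartingales.** Fix $\theta$ and write $H=H(\theta)$. Let $y_i=\sqrt{P_\theta(w_i)/P(w_i)}$ and $x_i=y_i^2-1$. We have $\mathbb Ey_i=1-H$ and $(1-H)^2\le\mathbb Ey_i^2\le1$. Therefore
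$$|\mathbb Ex_i|\le2H,\qquad \mathbb E(y_i-1)^2\le2H.$$

Every complex $v$ satisfies $|1+v|\le1+\operatorname{Re}v+\min(|v|^2/2,\,2|v|)$. Separating the cases $y_i\le\sqrt3$ and $y_i>\sqrt3$ gives $\min(2x_i^2,4|x_i|)\le15(y_i-1)^2$. So for complex $z$ with $|z|=2$,
$$\mathbb E|1+zx_i|\le1+4H+30H\le e^{34H}.$$
It follows that
$$G_t(\theta)=e^{tH}\sqrt{\Lambda_t(\theta)},\qquad M_t(\theta)=e^{-34tH}\int_{|z|=2}\prod_{i\le t}|1+zx_i|\,\frac{|dz|}{4\pi}$$
are nonnegative supermartingales starting at 1. By Jensen's inequality, so is $\sqrt{M_t(\theta)}$.

Expand $\prod_{i\le t}(1+zx_i)=\sum_je_{j,t}(\theta)z^j$. Then $\Lambda_t=\sum_je_{j,t}$, and Cauchy's formula gives
$$|e_{j,t}(\theta)|\le2^{-j}e^{34tH(\theta)}M_t(\theta). \tag{5}$$

**Step 2: reduction to fixed parameters.** Fix $k$ and integers $N,\ell\ge1$. The compact shells
$$S_u=\{\theta\in\Theta_k:\ u-1\le NH(\theta)\le u\},\qquad u=1,2,\dots,$$
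cover $\Theta_k$. Let $F_{u,j}$ be the set given by Lemma 1 for $S_u$ and degree $2\ell j$, taken to be empty if $S_u$ is empty. These sets do not depend on the data. With $\lambda=1/(960\ell)$ we get
$$|F_{u,j}|\le Ke^{j/480},\qquad K=(1920\ell)^{p_k}.$$

Suppose $N/2\le t\le N$ and $\ell_t\le\ell$. Then $e_{j,t}$ is a polynomial in $\theta$ of degree at most $2\ell j$. Put $J=60u$. By (5), every $\xi\in S_u$ satisfies
$$\Big|\sum_{j\le J}e_{j,t}(\xi)\Big|\le\Lambda_t(\xi)+2^{-J}e^{34u}M_t(\xi).$$
Apply Lemma 1 to this partial sum, and separately to each $e_{j,t}$ with $j>J$. For all $\theta\in S_u$ this gives
$$\Lambda_t(\theta)\le\sum_{\xi\in F_{u,60u}}\Lambda_t(\xi)+e^{34u}\sum_{j\ge60u}2^{-j}\sum_{\xi\in F_{u,j}}M_t(\xi).$$

On $S_u$ we have $(u-1)/2\le tH\le u$. Taking square roots term by term, we conclude that $e^{tH(\theta)/4}\sqrt{\Lambda_t(\theta)}\le W_t$ for all $\theta\in\Theta_k$, where
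$$W_t=\sum_{u\ge1}e^{u/4}\Bigg[e^{-(u-1)/2}\sum_{\xi\in F_{u,60u}}G_t(\xi)+e^{17u}\sum_{j\ge60u}2^{-j/2}\sum_{\xi\in F_{u,j}}\sqrt{M_t(\xi)}\Bigg].$$
This formula defines a nonnegative supermartingale for all $t\ge0$, whatever the sentence lengths. Since $2^{-1/2}e^{1/480}\le e^{-1/3}$,
$$W_0\le K\sum_{u\ge1}\Big[e^{1/2-u/8}+e^{17.25u}\sum_{j\ge60u}e^{-j/3}\Big]\le14K.$$
By Ville's inequality, with probability at least $1-\delta'$,
$$\log\Lambda_t(\theta)+\frac t2H(\theta)\le2\log\frac{14K}{\delta'} \tag{6}$$
for all $\theta\in\Theta_k$ and all $t\in[N/2,N]$ with $\ell_t\le\ell$.

**Step 3: a union bound.** Apply (6) for every $k\ge1$, every $N=2^i$ with $i\ge1$, and every $\ell\in\{1,2,4,\dots\}$, with
$$\delta'=\frac{\delta}{2^k\cdot2i^2\cdot2\ell}.$$
These failure probabilities sum to at most $\delta$. A given $t$ is covered by some $i\le\log_2(2t)$ and some $\ell\le2\ell_t$. As $k\le p_k$,
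$$\frac{14K}{\delta'}\le\frac{i^2}\delta\cdot112\,\ell_t\,2^k(3840\ell_t)^{p_k}\le\frac{i^2}{\delta}(10^4\ell_t)^{p_k+1}.$$
Since $p_k\ge2$, we have $2(p_k+1)\le3p_k$, and the theorem follows. $\blacksquare$

### A.2 Sentence lengths

For $\Gamma\subset\Sigma$, let $|w|_\Gamma$ count the letters of $w$ that lie in $\Gamma$. Call a nonterminal *$\Gamma$-productive* if it is the root of a finite derivation tree of positive probability with a leaf in $\Gamma$.

**Lemma 2.** *Suppose $P_\theta$ is a probability distribution.*

*(a) If its mean length is finite, then $P_\theta(|w|>x)\le Ce^{-cx}$.*

*(b) If at most $\kappa$ nonterminals are $\Gamma$-productive, then $P_\theta(|w|_\Gamma>x)\le Cx^{-2^{-\kappa}}$ for $x\ge1$.*

*Proof.* Draw an edge from $A$ to $B$ when $B$ occurs in a rule of $A$ with positive probability. Discard the nonterminals that are unreachable from the start symbol. The derivation from each remaining nonterminal is almost surely finite, since otherwise $P_\theta$ would have mass less than one.

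(a) Let $v_A$ be the expected number of rules in a derivation from $A$. It is finite for every reachable $A$, and $v_A=1+\sum_{B,C}\theta(A\to BC)(v_B+v_C)$. Set $z_A=1+2sv_A$. For small $s>0$,
$$e^s\Big(\sum_\sigma\theta(A\to\sigma)+\sum_{B,C}\theta(A\to BC)z_Bz_C\Big)=z_A-s+O(s^2)\le z_A.$$
Let $R_d$ count the rules applied at depth less than $d$. Induction on $d$ gives $\mathbb E_Ae^{sR_d}\le z_A$. Let $d\to\infty$ and apply Markov's inequality.

(b) For $s\in(0,1]$, put $q_A=1-\mathbb E_Ae^{-s|w|_\Gamma}$. Then $q_A\to0$ as $s\to0$, and $q_A>0$ exactly when $A$ is productive. Conditioning on the first rule gives
$$q_A=(1-e^{-s})\sum_{\sigma\in\Gamma}\theta(A\to\sigma)+\sum_{B,C}\theta(A\to BC)(q_B+q_C-q_Bq_C). \tag{7}$$
In particular $q_A\ge\theta(A\to BC)\max(q_B,q_C)$. So within a strongly connected component, the values $q_A$ agree up to factors independent of $s$.

List the productive components so that none reaches a later one. There are at most $\kappa$ of them. Fix one, $\mathcal S$, and let $q=\max_{A\in\mathcal S}q_A$. Let $\varepsilon\le1$ be the maximum of $s$ and the values $q_B$ in earlier components. We claim that $q\le C\sqrt\varepsilon$.

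For $A,B\in\mathcal S$, let $Q_{AB}$ be the expected number of children labelled $B$ of a node labelled $A$. The matrix $Q$ is irreducible or is the $1\times1$ zero matrix. It therefore has a positive left eigenvector $u$ with eigenvalue $\rho\ge0$. Multiplying (7) by $u_A$ and summing over $\mathcal S$ gives
$$0\le(1-\rho)\sum_{A\in\mathcal S}u_Aq_A+\sum_{A,B,C\in\mathcal S}u_A\,\theta(A\to BC)\,q_Bq_C\le C\varepsilon. \tag{8}$$
Indeed, the middle expression equals the weighted sum of the remaining terms of (7). These are the emission terms, the terms $q_C(1-q_B)$ from rules with one child $B\in\mathcal S$ and one child $C\notin\mathcal S$, and the terms from rules with no child in $\mathcal S$. Each is nonnegative and $O(\varepsilon)$.

There are three cases.

- If $\rho>1$, the middle of (8) is at most $-cq+Cq^2$, which is negative for small $s$. So this case cannot occur.
- If $\rho<1$, then (8) gives $q\le C\varepsilon$.
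- If $\rho=1$, some rule of positive probability has its parent and both children in $\mathcal S$. Otherwise the row sums of $Q$ would be at most 1, and $uQ=u$ would force them all to equal 1. Every node in $\mathcal S$ would then have a child in $\mathcal S$, contradicting termination. So (8) gives $q^2\le C\varepsilon$.

This proves the claim. By induction over components, $q_A\le Cs^{2^{-\kappa}}$ for every $A$. Taking $s=1/x$ gives $P_\theta(|w|_\Gamma>x)\le q_{\rm start}/(1-e^{-1})\le Cx^{-2^{-\kappa}}$. $\blacksquare$

Apply Lemma 2 with $\Gamma=\Sigma$, and use the Borel–Cantelli lemma along $n=2^i$. For every PCFG distribution, almost surely,
$$\limsup_{n\to\infty}\frac{\log\ell_n}{\log n}\le2^{k^\star},\qquad\text{and}\qquad \ell_n=O(\log n)\ \text{ if }\ \mathbb E|w|<\infty. \tag{9}$$

### A.3 Proofs of Theorems 2 and 3

Let $\delta\to0$ in Theorem 1. There is an almost surely finite random variable $\Xi$ such that, for all $n$, $k$ and $\theta\in\Theta_k$,
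$$\log\Lambda_n(\theta)+\frac n2H(\theta)\le3p_k\log(10^4\ell_n)+4\log\log_2(2n)+\Xi. \tag{10}$$

**Lemma 3.** *Let $P$ be a PCFG distribution.*

*(a) If a closed set $\mathcal F\subset\Theta_k$ contains no $\theta$ with $P_\theta=P$, then $\sup_{\mathcal F}\log\Lambda_n\le-cn$ eventually.*

*(b) Suppose that $\operatorname{pen}(n,k^\star)=o(n)$ almost surely, and that eventually*
$$L_n(k)<\operatorname{pen}(n,k)-\operatorname{pen}(n,k^\star)\quad\text{for all }k>k^\star.$$
*Then the penalty is strongly consistent for $P$.*

*Proof.* By compactness, $H$ is bounded away from zero on $\mathcal F$. So (a) follows from (9) and (10).

For (b), the score of $k^\star$ is at least $-\operatorname{pen}(n,k^\star)$. By hypothesis, this exceeds the score of every larger order. By (a) with $\mathcal F=\Theta_k$, it also eventually exceeds the scores of the finitely many smaller orders. $\blacksquare$

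All penalties in Theorems 2(a) and 3 are $o(n)$ for fixed $k$, using (9) for the last one. It remains to check the displayed condition of Lemma 3(b). Since $p_k/k$ is increasing, every $k>k^\star$ satisfies
$$p_k-p_{k^\star}\ge\frac{p_k}{k^\star+1},\qquad kp_k-k^\star p_{k^\star}\ge p_k,\qquad 2^kp_k-2^{k^\star}p_{k^\star}\ge2^{k^\star}p_k. \tag{11}$$
Also $p_k\ge10$ for such $k$.

*Proof of Theorem 2.* (a) By (9) and (10), eventually $L_n(k)<4p_k\log\log n$ for all $k\ge2$. Apply the first two inequalities in (11).

(b) Let $P$ have the rules $S\to SS$, $S\to a$ and $S\to b$, each of probability $1/3$. A node has $2/3$ nonterminal children on average, so the mean length is finite. The maximum likelihood estimate in $\Theta_1$ gives these three rules some probabilities $q,t_a,t_b$, and gives all other rules probability zero.

Keep $S$ with these fitted rules. Add nonterminals $D,E_a,E_b$ with the single rules $D\to SS$, $E_a\to a$ and $E_b\to b$. For $\pi\in[0,1]$, add a new start symbol with the following rules, where $\sigma$ ranges over $\{a,b\}$.

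| Right side | $\sigma$ | $DS$ | $E_\sigma D$ | $E_\sigma E_\sigma$ | $E_aE_b$ | $E_bE_a$ |
|---|---|---|---|---|---|---|
| Probability | $t_\sigma$ | $q^2$ | $q^2t_\sigma$ | $qt_\sigma^2$ | $2\pi qt_at_b$ | $2(1-\pi)qt_at_b$ |

At $\pi=1/2$, this five-nonterminal grammar reproduces the fitted distribution. Changing $\pi$ affects only the sentences $ab$ and $ba$. Let $n_1,n_2$ be their counts, and take $\pi=n_1/(n_1+n_2)$. By Pinsker's inequality,
$$L_n(5)-L_n(1)\ge n_1\log(2\pi)+n_2\log(2-2\pi)\ge\frac{(n_1-n_2)^2}{2(n_1+n_2)}.$$
Now $n_1-n_2$ is a sum of $n$ centered i.i.d. variables of variance $v=P(ab)+P(ba)>0$, and $(n_1+n_2)/n\to v$. The law of the iterated logarithm gives the claim. $\blacksquare$

*Proof of Theorem 3.* By (9) and (10), eventually
$$L_n(k)<4\cdot2^{k^\star}p_k\log n\quad\text{for all }k. \tag{12}$$
With the third inequality in (11), this handles the first penalty.

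For the second penalty, (11) shows that the increment from $k^\star$ to any $k>k^\star$ is at least
$$3p_k\log(10^4\ell_n)+30\log\log_2(2n).$$
This eventually exceeds the right side of (10), uniformly in $k$. $\blacksquare$

### A.4 Proof of Theorem 4

Fix integers $g\ge1$ and $h\ge8$. Put $\alpha=2^{-g}$, $\beta=2^{-h}$ and $k_1=g+h+2$. Take $X_1,\dots,X_h$ from (1). Add $E_b$ and $V$, with the single rules $E_b\to b$ and $V\to E_bX_h$. For $1\le i\le g$, add $Y_i$ with rules
$$Y_i\to Y_tY_t\ \text{ with probability }2^{t-i-1}\quad(1\le t\le i),\qquad Y_i\to VV\ \text{ with probability }2^{-i}.$$
Let $P=P_{g,h}$ be the distribution generated from $Y_g$. Its order satisfies $k^\star\le k_1$.

By the calculation in Section 3.1, a sentence is a concatenation of $T\sim\mu_\alpha$ *units* $ba^xba^y$, where all exponents are independent with law $\mu_\beta$. The division into units is unique, so
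$$P(w)=\mu_\alpha(T)\prod_{\text{units}}\mu_\beta(x)\mu_\beta(y). \tag{13}$$

Let $N_n$ be the number of units in the first $n$ sentences. Eventually,
$$n^{2^{g-1}}\le N_n\le\bar N:=n^{2^{g+2}},\qquad 2n\ell_n\le n^{2^{g+h+3}}. \tag{14}$$
Indeed, by (2), the largest of $n$ copies of $T$ is below $n^{2^{g-1}}$ with probability at most $e^{-c\sqrt n}$. It is above $n^{3\cdot2^g}$ with probability at most $Cn^{-2}$. Both bounds are summable. The last inequality in (14) follows from (9).

We first show that extra nonterminals give a large gain.

**Lemma 4.** *For every fixed $m\ge1$, eventually $L_n(k_1+1+m)\ge m\,2^{g+h-5}\log n$.*

*Proof.* The units, read in order across sentences, form an i.i.d. sequence. Put $\tau=n^{2^{g+h-3}}$. By (2), a unit has $\min(x,y)>\tau$ with probability at least $c\tau^{-2\beta}=cn^{-2^{g-2}}$. The number of such units among the first $n^{2^{g-1}}$ is binomial with mean at least $c\sqrt n$. By Chernoff's bound and (14), the corpus eventually contains at least $m$ of them. Select $m$.

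Add $E_a$, and add a nonterminal $Z_j$ as in (3) for each selected unit. Replace each rule $Y_i\to VV$ by
$$Y_i\to VV\ \text{ with probability }2^{-i}\Big(1-\frac1{N_n}\Big),\qquad Y_i\to E_bZ_j\ \text{ with probability }\frac{2^{-i}}{mN_n}\quad(1\le j\le m).$$
The new grammar has $k_1+1+m$ nonterminals. It still concatenates $T\sim\mu_\alpha$ independent pieces, each now drawn from a mixture.

Compare with (13). By (4), the probability of each selected unit is multiplied by at least $c\sqrt\tau/(mN_n)$. The probability of every other unit is multiplied by at least $1-1/N_n$, and the product of these latter factors is at least $1/4$. Hence
$$L_n(k_1+1+m)\ge m\big(2^{g+h-4}-2^{g+2}\big)\log n-C.$$
For $h\ge8$, the expression in parentheses is strictly larger than $2^{g+h-5}$. $\blacksquare$

Next we bound the gain at the true order. Theorem 1 charges all $p_{k^\star}$ parameters equally, which is too crude here. The next proof shows that most nonterminals are needed to produce the tail of the number of $b$'s, and so cannot be used often.

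**Lemma 5.** *If $2^h\ge k_1^3$, then eventually $L_n(k^\star)\le17h^3\,2^{g+h}\log n$.*

*Proof.*

**Step 1: at least $g$ nonterminals produce $b$.** Under $P$, the number of $b$'s is $2T$, whose tail is of order $x^{-2^{-g}}$. By Lemma 2(b), every $\theta\in\Theta_{k^\star}$ with $P_\theta=P$ has at least $g$ nonterminals that are $\{b\}$-productive.

An *$s$-witness* for $A$ is a finite derivation tree rooted at $A$ that uses at most $s$ rules, has a leaf $b$, and has probability greater than $1/s$. Let $O_s\subset\Theta_{k^\star}$ consist of the parameters for which at least $g$ nonterminals have an $s$-witness. These sets are relatively open and increasing, and they cover the compact set $\{\theta:H(\theta)=0\}$. Fix $s$ such that $O_s$ alone covers it. By Lemma 3(a), eventually $\Lambda_n\le1$ outside $O_s$.

Now assume (14) and take any $\theta\in O_s$. Choose $g$ nonterminals with witnesses, fix one witness for each, and call these nonterminals *marked*. At most $h+2$ nonterminals are unmarked. The likelihood $\prod_iP_\theta(w_i)$ is a sum over forests of $n$ trees that derive the corpus. We split it according to the number of marked nodes.

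**Step 2: forests with more than $\bar N^2$ marked nodes.** Generate $n$ trees from $\theta$, one after another, always expanding the leftmost nonterminal. Start a *trial* whenever a marked node is expanded and no trial is running. A trial lasts $s$ steps, or until the generation ends. It succeeds if the subtree at its initial node is the chosen witness.

Success is decided within the trial and has conditional probability greater than $1/s$. Distinct successful trials produce distinct leaves $b$. A forest with more than $\bar N^2$ marked nodes contains at least $\bar N^2/s$ trials, whereas the corpus contains at most $2\bar N$ letters $b$. So the forests under consideration have total probability at most
$$\mathbb P\Big(\operatorname{Bin}\big(\lceil\bar N^2/s\rceil,1/s\big)\le2\bar N\Big)\le e^{-c\bar N^2}$$
for large $n$, with $c$ independent of $\theta$.

On the other hand, (2), (13) and (14) give $\prod_iP(w_i)\ge e^{-C\bar N\log n}$. These forests therefore contribute at most 1 to $\Lambda_n(\theta)$ for large $n$, uniformly over $O_s$.

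**Step 3: the remaining forests.** Record the vector $\nu$ that counts how often a forest uses each rule. Rules that emit letters other than $a$ and $b$ have count zero. The others are of two kinds.

- At most $(h+2)^3+2(h+2)\le2h^3$ rules involve no marked nonterminal. Each has count less than $2n\ell_n$, so it takes at most $n^{2^{g+h+3}}$ values.
- At most $2k_1^3$ rules involve a marked nonterminal. Each use of such a rule expands or creates a marked node. Its count is therefore at most $\bar N^2$, so it takes at most $n^{2^{g+4}}$ values.

There are at most $2^{k_1}$ choices of the marked set. Thus $\nu$ belongs to a deterministic set $\mathcal V_n$ with
$$\log|\mathcal V_n|\le k_1+\big(h^3\,2^{g+h+4}+k_1^3\,2^{g+5}\big)\log n\le k_1+(16h^3+32)\,2^{g+h}\log n.$$

A forest with count vector $\nu$ has probability $\prod_{\text{rules }R}\theta(R)^{\nu(R)}$. Let $\theta_\nu\in\Theta_{k^\star}$ maximize this monomial. The forests with count vector $\nu$ then contribute at most $\Lambda_n(\theta_\nu)$ to $\Lambda_n(\theta)$.

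Combining the three steps, eventually
$$\max_{\theta\in\Theta_{k^\star}}\Lambda_n(\theta)\le1+\sum_{\nu\in\mathcal V_n}\Lambda_n(\theta_\nu).$$
Each $\theta_\nu$ is deterministic, so each summand has mean at most 1. By Markov's inequality and the Borel–Cantelli lemma, the sum is eventually at most $n^2|\mathcal V_n|$. The lemma follows because $h^3\ge512$. $\blacksquare$

*Proof of Theorem 4.* (a) For large $k$, set
$$h=\lceil3\log_2k\rceil,\qquad m=576h^3,\qquad g=k-h-m-3\ge1.$$
Then $k=k_1+1+m>k^\star$ and $2^h\ge k_1^3$. By Lemmas 4 and 5, eventually
$$L_n(k)-L_n(k^\star)\ge(18h^3-17h^3)\,2^{g+h}\log n\ge2^{k-m-3}\log n.$$
This is the stated bound, since $m=O(\log^3k)$. If $\operatorname{pen}(n,k)$ is smaller than this difference, then $k$ has a higher score than $k^\star$, because $\operatorname{pen}(n,k^\star)\ge0$.

(b) Take $h=8$ and $g=k-10$, so that $k_1=k$. Let $m=\lfloor2^{g/2}/2\rfloor$ and $k_2=k+1+m$. For large $k$ we have $k_2\le2m$ and $r\le4m^2$, and hence
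$$\tfrac12p_{k_2}\le8m^3\le2m\,2^g.$$
Lemma 4 gives $L_n(k_2)\ge8m\,2^g\log n$, so the BIC score of $k_2$ is eventually at least $6m\,2^g\log n$. The selected order scores at least as well. By (12),
$$6m\,2^g\log n\le L_n(\hat k_n)\le2^{g+12}\,p_{\hat k_n}\log n.$$
Thus $p_{\hat k_n}\ge6m/4096$ eventually. Since $p_j\le rj^3$ for every $j$, we obtain $\hat k_n\ge c\,2^{k/6}$. $\blacksquare$

For the example announced in the introduction, take $r=2$, $h=8$ and $g=60$ in part (b). Then $k^\star\le70$ and $m=2^{29}$. Eventually $p_{\hat k_n}\ge786{,}432>343{,}070=p_{70}$, so BIC selects more than 70 nonterminals.
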